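\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf An Elementary Proof of Spectral Concentration\\
for Generalized Poisson Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral radius of a count-weighted network summarizes its global
connectivity. For Generalized Poisson weights, Carallo, Casarin and Peruzzi
bound its fluctuations by means of a matrix Bernstein inequality. We give a
short proof that uses no matrix concentration result. Since the cumulants of
an edge weight are non-negative and proportional to its intensity, each
normalized trace moment of the centered adjacency matrix is at most the
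corresponding central moment of a single node strength. A scalar Chernoff
bound completes the argument, and underdispersion reduces to the Poisson case
by convexity. We obtain the original statement, with explicit constants,
together with a bound that depends only on the largest expected strength and
on the dispersion parameter. We also show that the edgewise Orlicz norm used
in the original proof must be increased by an additive constant, and we prove
the bound so corrected.
\end{abstract}

\noindent{\it Keywords:} Cumulants, Trace Method, Bernstein Inequality,
Convex Order, Node Centrality.

\section{Introduction}

Many properties of a network, from the speed of diffusion to the centrality of
its nodes, are governed by the spectrum of the adjacency matrix. It is
therefore useful to know when the spectrum of a random network is close to
that of its expectation. The question has been studied for binary edges
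\citep{oliveira,lupeng} and for weighted ones \citep{levin}.

Recently, \citet{ccp} introduced dynamic networks with Generalized Poisson
(GP) edge weights, which may be over- or underdispersed. Their main
theoretical result, Proposition 3 in that paper, concerns the spectral radius
$\varrho$ of the $N\times N$ weight matrix $Y$. It asserts that, for universal
constants $C,c>0$,
\begin{equation}\label{eq:ccp}
|\varrho(Y)-\varrho(\Lambda)|\le C\big(\sqrt{v^2\log N}+K\log N\big)
\end{equation}
with probability larger than $1-2N^{-c}$. Here $\Lambda$ collects the GP means
and $v^2$ is the largest row sum of the GP variances. In their statement, $K$
is an upper bound for the Orlicz norm of the whole matrix $Y$. In their proof,
it is the largest Orlicz norm of a centered entry, which can be far smaller.
That proof differentiates the Lambert $W$ function four times, converts a
Taylor bound into an Orlicz bound, and then invokes the matrix Bernstein
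inequality.

This note makes three contributions. First, we prove a Bernstein bound for GP
networks directly, by comparing the matrix with one scalar GP variable. The
only fact about the GP distribution taken from the literature is that its
probabilities sum to one. Second, we prove \eqref{eq:ccp} exactly as stated,
and also in the more informative edgewise form with $1+K$ in place of $K$.
Third, we show that the edgewise form is false without a correction of this
kind.

As for earlier methods, the standard proofs of the matrix Bernstein inequality
rest on the Golden--Thompson inequality \citep{oliveira} or on Lieb's
concavity theorem \citep{tropp12,tropp26}. The more elementary route of
\citet{tropp16} goes through symmetrization and a matrix Khintchine
inequality. Its scale is the size of the largest summand, which for
sub-exponential weights can cost a further logarithm. Our tail bound has the
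familiar form of \citet[Theorem 6.2]{tropp12}, and what we offer is a simpler
derivation of it for this model.

As for the ideas used here, the expansion of a trace in closed walks is
Wigner's method \citep[see][]{fk}. Summing out the nodes of a walk in reverse
order appears in \citet{lupeng} and \citet{bvh}. From the latter we also take
the principle of comparing two moment expansions instead of counting their
terms. For Gaussian matrices, a comparison with a scalar moment, pairing by
pairing, underlies the work of \citet{buchholz}. Our observation is that GP
cumulants allow such a comparison for all set partitions at once, so that no
truncation, symmetrization or classification of walks is required. The
convexity argument for underdispersion is that of \citet{whitt}; see also
\citet{yu}.

Section \ref{sec:model} describes the model and states the results, and
Section \ref{sec:concl} concludes. All proofs are given in the Supplement
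(Section \ref{app:proofs}).

\section{Spectral Properties of GP Networks}\label{sec:model}

\subsection{Generalized Poisson weights}

The bound \eqref{eq:ccp} concerns one date at a time, conditionally on the
edge intensities. We therefore treat the intensities as fixed and omit the
time index. For $\lambda>0$ and $0\le\theta<1$, the numbers
\begin{equation}\label{eq:pmf}
p(y\mid\lambda,\theta)
=\frac{\lambda(\lambda+\theta y)^{y-1}e^{-\lambda-\theta y}}{y!},
\qquad y=0,1,2,\ldots,
\end{equation}
sum to one \citep{cj,tuenter} and define the distribution
$\GP(\lambda,\theta)$. For $-1<\theta<0$, formula \eqref{eq:pmf} does not
define a distribution as it stands. Following the usual convention
\citep{scollnik}, we restrict it to $\{y:\lambda+\theta y>0\}$ and normalize,
and we require $\lambda+\theta>0$ so that the variable is not identically
zero.

For a random variable or matrix $A$, let
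$\|A\|_{\psi_1}=\inf\{a>0:\E\exp(\|A\|/a)\le2\}$, where $\|\cdot\|$ is the
absolute value or the operator norm. Recall that $\|A\|=\varrho(A)$ when $A$
is symmetric. We need one scalar lemma for each sign of $\theta$.

\begin{lemma}[Equal dispersion and overdispersion]\label{lem:over}
Let $Z\sim\GP(\lambda,\theta)$ with $0\le\theta<1$, and let $\mu=\E Z$.
\begin{enumerate}[i)]
\item The $r$-th cumulant of $Z$ is $\lambda c_r$, where $c_r\ge0$ does not
depend on $\lambda$ and $c_1=1/(1-\theta)$.
\item If $0<w\le1-\theta$ and $u=\log(1+w)-\theta w$, then
$\E e^{u(Z-\mu)}\le e^{\mu w^2/2}$.
\item $(1-\theta)^{-2}\le1+\|Z-\mu\|_{\psi_1}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Underdispersion]\label{lem:under}
Let $Z\sim\GP(\lambda,\theta)$ with $-1<\theta<0$, and let $\mu=\E Z$.
\begin{enumerate}[i)]
\item $\frac23\lambda/(1-\theta)\le\mu\le e\lambda$.
\item If $P$ is Poisson with mean $\mu$, then $\E\phi(Z)\le\E\phi(P)$ for
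every convex $\phi:\mathbb{R}\to[0,\infty)$.
\end{enumerate}
\end{lemma}

\subsection{Concentration and node centrality}

Let $N\ge2$ and $\theta\in(-1,1)$. Let $Y$ be a symmetric $N\times N$ matrix
with zero diagonal and independent entries
$Y_{ij}\sim\GP(\lambda_{ij},\theta)$, $i<j$. Put $\lambda_{ji}=\lambda_{ij}$,
$\lambda_{ii}=0$ and $\lambda_*=\max_i\sum_j\lambda_{ij}$. The quantities in
\eqref{eq:ccp} are
\[
\Lambda=\Big(\frac{\lambda_{ij}}{1-\theta}\Big)_{i,j=1}^N,
\qquad v^2=\frac{\lambda_*}{(1-\theta)^3}.
\]
With $\theta_+=\max\{\theta,0\}$, we also write
\[
X=Y-\E Y,\qquad d=\max_i\sum_j\E Y_{ij},\qquad b=(1-\theta_+)^{-2},\qquad
K_0=\max_{i\ne j}\|X_{ij}\|_{\psi_1}.
\]
For $\theta\ge0$, Lemma \ref{lem:over} gives $\E Y=\Lambda$ and $bd=v^2$. The
central step is the following comparison.

\begin{proposition}[Trace Moments]\label{prop:trace}
Let $\theta\ge0$ and $S\sim\GP(\lambda_*,\theta)$, so that $\E S=d$. For every
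integer $k\ge0$,
\[
0\le\E\tr X^k\le N\,\E(S-d)^k.
\]
\end{proposition}

The variable $S$ is distributed as the strength of the node with the largest
expected strength. Up to the factor $N$, a Chernoff bound for that node is
thus a Chernoff bound for the whole spectrum.

\begin{proposition}[Concentration]\label{prop:tail}
For every $\theta\in(-1,1)$ and $x>0$,
\[
\Prob(\|X\|\ge x)\le2N\exp\Big(-\frac{x^2}{2b(d+x)}\Big).
\]
\end{proposition}

The main result covers both meanings of $K$ in \eqref{eq:ccp}.

\begin{proposition}[Node Centrality]\label{prop:main}
For every $\theta\in(-1,1)$, each of the following bounds holds with
probability larger than $1-2/N$.
\begin{enumerate}[i)]
\item For any given $K>\|Y\|_{\psi_1}$,
\[
|\varrho(Y)-\varrho(\Lambda)|\le\tfrac32K\log N.
\]
\item In terms of the individual edges,
\begin{align*}
|\varrho(Y)-\varrho(\E Y)|&\le2\sqrt{bd\log N}+4b\log N\\
&\le10\sqrt{v^2\log N}+4(1+K_0)\log N.
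\end{align*}
If $\theta\ge0$, then $\E Y=\Lambda$ and $10$ can be replaced by $2$.
\end{enumerate}
\end{proposition}

Part i) gives Proposition 3 of \citet{ccp} as stated, with $C=3/2$ and $c=1$.
Its proof takes a few lines and needs no variance term, because
$\|Y\|_{\psi_1}$ already controls the size of $\varrho(Y)$ itself. The real
concentration statement is part ii). For example, if $\theta$ is fixed and all
intensities equal a fixed $\lambda$, then $\varrho(\E Y)$ grows linearly in
$N$, while the bound in ii) is of order $\sqrt{N\log N}$.

\subsection{Necessity of the corrections}

Part ii) differs in two respects from the edgewise bound claimed in the proof
of \citet{ccp}. The first is the term $1+K_0$. The additional $1$ can be
absorbed into the constant if $v^2\ge\log N$ or $K_0\ge1$, and by Lemma
\ref{lem:over} iii) the latter holds whenever $\theta\ge1/2$. In sparse
networks it cannot be dropped.

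\begin{proposition}[Sparse Networks]\label{prop:sparse}
Let $\theta=0$ and $\lambda_{ij}=1/((N-1)\log N)$ for $i\ne j$. For any
$C,c>0$ and all sufficiently large $N$,
\[
\Prob\Big(|\varrho(Y)-\varrho(\Lambda)|>
C\big(\sqrt{v^2\log N}+K_0\log N\big)\Big)>2N^{-c}.
\]
\end{proposition}

The cause is the well-known effect of high-degree nodes on the spectrum of a
sparse graph \citep{ks}. A related obstruction for general sub-exponential
sums is discussed by \citet{adamczak} and \citet[Section 4]{kz}.

The second difference arises only for $\theta<0$, where we center at $\E Y$.
\citet{ccp} identify this matrix with $\Lambda$, but after truncation the two
need not agree. If $\theta=-1/2$ and $\lambda_{ij}=1$ for $i\neq j$, the
weights are Bernoulli with mean $\sqrt e/(1+\sqrt e)<2/3=\Lambda_{ij}$. Then
$\varrho(\Lambda)-\varrho(\E Y)$ grows linearly in $N$, so part ii) itself
shows that $\Lambda$ cannot replace $\E Y$ there.

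\section{Conclusion}\label{sec:concl}

Spectral concentration in a GP network reduces to a moment comparison with the
strength of one node. The comparison uses only that the edge cumulants are
non-negative and proportional to the intensities. It takes the place of the
matrix Bernstein inequality, while a change of parameters in the probability
mass function takes the place of the Lambert function calculations. The
resulting bounds are explicit and cover both overdispersion and
underdispersion.

\begin{thebibliography}{99}

\bibitem[Adamczak(2008)]{adamczak}
Adamczak, R. (2008). A tail inequality for suprema of unbounded empirical
processes with applications to Markov chains. \emph{Electronic Journal of
Probability} 13, 1000--1034.

\bibitem[Bandeira and van Handel(2016)]{bvh}
Bandeira, A.~S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the
norm of random matrices with independent entries. \emph{Annals of Probability}
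44, 2479--2506.

\bibitem[Buchholz(2001)]{buchholz}
Buchholz, A. (2001). Operator Khintchine inequality in non-commutative
probability. \emph{Mathematische Annalen} 319, 1--16.

\bibitem[Carallo et~al.(2026)]{ccp}
Carallo, G., Casarin, R. and Peruzzi, A. (2026). Generalized Poisson dynamic
network models. arXiv:2604.05838.

\bibitem[Consul and Jain(1973)]{cj}
Consul, P.~C. and Jain, G.~C. (1973). A generalization of the Poisson
distribution. \emph{Technometrics} 15, 791--799.

\bibitem[F\"uredi and Koml\'os(1981)]{fk}
F\"uredi, Z. and Koml\'os, J. (1981). The eigenvalues of random symmetric
matrices. \emph{Combinatorica} 1, 233--241.

\bibitem[Klochkov and Zhivotovskiy(2018)]{kz}
Klochkov, Y. and Zhivotovskiy, N. (2018). Uniform Hanson--Wright type
concentration inequalities for unbounded entries via the entropy method.
arXiv:1812.03548.

\bibitem[Krivelevich and Sudakov(2003)]{ks}
Krivelevich, M. and Sudakov, B. (2003). The largest eigenvalue of sparse
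random graphs. \emph{Combinatorics, Probability and Computing} 12, 61--72.

\bibitem[Leonov and Shiryaev(1959)]{ls}
Leonov, V.~P. and Shiryaev, A.~N. (1959). On a method of calculation of
semi-invariants. \emph{Theory of Probability and Its Applications} 4,
319--329.

\bibitem[Levin et~al.(2019)]{levin}
Levin, K., Lodhia, A. and Levina, E. (2019). Recovering shared structure from
multiple networks with unknown edge distributions. arXiv:1906.07265.

\bibitem[Lu and Peng(2012)]{lupeng}
Lu, L. and Peng, X. (2012). Spectra of edge-independent random graphs.
arXiv:1204.6207.

\bibitem[Oliveira(2009)]{oliveira}
Oliveira, R.~I. (2009). Concentration of the adjacency matrix and of the
Laplacian in random graphs with independent edges. arXiv:0911.0600.

\bibitem[Scollnik(1998)]{scollnik}
Scollnik, D.~P.~M. (1998). On the analysis of the truncated generalized
Poisson distribution using a Bayesian method. \emph{ASTIN Bulletin} 28,
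135--152.

\bibitem[Tropp(2012)]{tropp12}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics} 12, 389--434.

\bibitem[Tropp(2016)]{tropp16}
Tropp, J.~A. (2016). The expected norm of a sum of independent random
matrices: an elementary approach. In \emph{High Dimensional Probability VII},
173--202. Birkh\"auser.

\bibitem[Tropp(2026)]{tropp26}
Tropp, J.~A. (2026). Applied random matrix theory. arXiv:2604.27119.

\bibitem[Tuenter(2000)]{tuenter}
Tuenter, H.~J.~H. (2000). On the generalized Poisson distribution.
\emph{Statistica Neerlandica} 54, 374--376.

\bibitem[Whitt(1985)]{whitt}
Whitt, W. (1985). Uniform conditional variability ordering of probability
distributions. \emph{Journal of Applied Probability} 22, 619--633.

\bibitem[Yu(2010)]{yu}
Yu, Y. (2010). Relative log-concavity and a pair of triangle inequalities.
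\emph{Bernoulli} 16, 459--470.

\end{thebibliography}

\clearpage
\begin{center}
{\Large Supplementary Materials}
\end{center}

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs of the results}\label{app:proofs}

We use the classical moment--cumulant formula \citep{ls} in the following
form. Let $(\xi_e)$ be independent variables whose moment generating functions
are finite near zero, with cumulants $\kappa_r(\xi_e)$. For any indices
$e_1,\ldots,e_k$,
\begin{equation}\label{eq:mc}
\E(\xi_{e_1}\cdots\xi_{e_k})=\sum_{\pi}\prod_{B\in\pi}\kappa_{|B|}(\xi_{e_B}),
\end{equation}
where $\pi$ runs over the partitions of $\{1,\ldots,k\}$ such that $e_s$ takes
a single value $e_B$ on each block $B$. This is the equality of the
coefficients of $z_1\cdots z_k$ in
\[
\E\exp\Big(\sum_sz_s\xi_{e_s}\Big)
=\exp\Big(\sum_e\sum_{r\ge1}\frac{\kappa_r(\xi_e)}{r!}
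\Big(\sum_{s:\,e_s=e}z_s\Big)^r\Big).
\]

\begin{proof}[\textbf{Proof of Lemma \ref{lem:over}}]
Let $w>-1$ satisfy $(1+w)\theta<1$. By \eqref{eq:pmf},
\[
p\big(y\mid(1+w)\lambda,(1+w)\theta\big)
=(1+w)^ye^{-w(\lambda+\theta y)}\,p(y\mid\lambda,\theta).
\]
This is the usual exponential tilting, and summing over $y$ gives
\begin{equation}\label{eq:tilt}
\E e^{uZ}=e^{\lambda w},\qquad u=\log(1+w)-\theta w.
\end{equation}

\textit{i)} The map $w\mapsto u$ has derivative $1-\theta>0$ at zero. It
therefore has a local analytic inverse $w=\sum_{r\ge1}c_ru^r/r!$, which does
not involve $\lambda$ and has $c_1=1/(1-\theta)$. By \eqref{eq:tilt}, the
cumulants are $\lambda c_r$. By \eqref{eq:mc},
$0\le\E Z^r=\lambda c_r+O(\lambda^2)$ as $\lambda\downarrow0$, so $c_r\ge0$.

\textit{ii)} Here $(1+w)\theta\le(2-\theta)\theta<1$, so \eqref{eq:tilt}
applies. Since $\lambda=(1-\theta)\mu$,
\[
\log\E e^{u(Z-\mu)}=\lambda w-\mu u=\mu\big(w-\log(1+w)\big)\le\mu w^2/2.
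\]

\textit{iii)} We may assume $\theta>0$. Stirling's formula gives
$p(y\mid\lambda,\theta)^{1/y}\to\theta e^{1-\theta}$. If
$\E e^{|Z-\mu|/a}\le2$, then $\E e^{Z/a}<\infty$, and the root test yields
\[
\frac1a\le\theta-1-\log\theta=\int_\theta^1\frac{1-s}{s}\,ds
\le\frac{(1-\theta)^2}{2\theta}.
\]
Hence $a\ge2\theta(1-\theta)^{-2}\ge(1-\theta)^{-2}-1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:under}}]
Let $p$ be the mass function of $Z$ and $\{0,\ldots,m\}$ its support, so that
$m\ge1$. For $0\le y\le m$ put $g(y)=(y+1)p(y+1)/p(y)$. Then $\E g(Z)=\mu$ and
$g(m)=0$. For $y<m$ we have $g(y)=e^{h(y+1)-h(y)-\theta}$, where
$h(y)=(y-1)\log(\lambda+\theta y)$. On $[0,m]$,
\[
h''(y)=\theta\,\frac{(\lambda+\theta y)+(\lambda+\theta)}
{(\lambda+\theta y)^2}<0,
\]
so $g$ is decreasing.

\textit{i)} First, $\mu\le g(0)=\lambda e^{-\theta}\le e\lambda$. Next, for
$y<m$, Bernoulli's inequality gives
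\[
g(y)=e^{-\theta}(\lambda+\theta y)
\Big(1+\frac{\theta}{\lambda+\theta y}\Big)^y\ge\lambda+2\theta y,
\]
and also $g(m)=0\ge\lambda+\theta(m+1)\ge\lambda+2\theta m$. Taking
expectations, $\mu\ge\lambda+2\theta\mu$, so
$\mu\ge\lambda/(1-2\theta)\ge\frac23\lambda/(1-\theta)$.

\textit{ii)} We may assume $\E\phi(P)<\infty$. Let $q$ be the mass function of
$P$. The sequence $p(y)/q(y)$ has the decreasing successive ratios $g(y)/\mu$
and vanishes beyond $m$. It is thus unimodal, and $\{y:p(y)>q(y)\}$ is a
non-empty integer interval $\{y_1,\ldots,y_2\}$. Let $\ell$ be the affine
function that agrees with $\phi$ at $y_1-\frac12$ and $y_2+\frac12$. By
convexity, $\phi\le\ell$ between these points and $\phi\ge\ell$ elsewhere, so
$(\phi-\ell)(p-q)\le0$ at every integer $y\ge0$. Since $Z$ and $P$ have the
same mean,
\[
\E\phi(Z)-\E\phi(P)
=\sum_y\big(\phi(y)-\ell(y)\big)\big(p(y)-q(y)\big)\le0.\qedhere
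\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:trace}}]
The case $k=0$ is trivial. For $k\ge1$, let $\Pi_k$ be the set of partitions
of $\{1,\ldots,k\}$ without singletons. Write $|\pi|$ for the number of blocks
of $\pi$ and $c_\pi=\prod_{B\in\pi}c_{|B|}\ge0$. Centering sets the first
cumulant to zero and leaves the others unchanged. Expand $\tr X^k$ over closed
walks $i_0,i_1,\ldots,i_k=i_0$, with edges $e_s=\{i_{s-1},i_s\}$. Then
\eqref{eq:mc} and Lemma \ref{lem:over} i) give
\begin{equation}\label{eq:two}
\E(S-d)^k=\sum_{\pi\in\Pi_k}c_\pi\lambda_*^{|\pi|},\qquad
\E\tr X^k=\sum_{\pi\in\Pi_k}c_\pi
\sum_{\substack{i_0,\ldots,i_k\\ i_k=i_0}}a_1\cdots a_k,
\end{equation}
where, with $s'$ the smallest element of the block of $\pi$ containing $s$,
\[
a_s=\begin{cases}
\lambda_{i_{s-1}i_s}&\text{if }s'=s,\\
\mathbb{I}(e_s=e_{s'})&\text{if }s'<s.
\end{cases}
\]
All terms are non-negative, and $a_s$ depends only on $i_0,\ldots,i_s$. Fix
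$i_0,\ldots,i_{s-1}$. If $s'=s$, then $\sum_{i_s}a_s\le\lambda_*$. If $s'<s$,
then $\sum_{i_s}a_s\le1$, because an edge and one of its endpoints determine
the other endpoint. Now drop the constraint $i_k=i_0$ and sum over
$i_k,i_{k-1},\ldots,i_0$ in this order. The inner sum in \eqref{eq:two} is at
most $N\lambda_*^{|\pi|}$, which proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:tail}}]
Let $0<w\le1-\theta_+$ and $u=\log(1+w)-\theta_+w$, so that
$u\ge(1-\theta_+)w-w^2/2>0$. We claim that
\begin{equation}\label{eq:mgf}
\E e^{u\|X\|}\le2Ne^{dw^2/2}.
\end{equation}
Suppose first that $\theta\ge0$. We have $e^z\le2\cosh z$, and
$\|X\|^k\le\tr X^k$ for even $k$. By Proposition \ref{prop:trace}, which also
shows that the odd central moments of $S$ are non-negative,
\[
\E e^{u\|X\|}\le2\sum_{k\text{ even}}\frac{u^k}{k!}\E\tr X^k
\le2N\sum_{k\ge0}\frac{u^k}{k!}\E(S-d)^k=2N\,\E e^{u(S-d)}.
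\]
The last interchange is valid because $|S-d|\le S+d$ and $\E e^{uS}<\infty$.
Lemma \ref{lem:over} ii) now gives \eqref{eq:mgf}.

Suppose next that $\theta<0$. With the matrix $\E Y$ held fixed,
$\exp(u\|Y-\E Y\|)$ is a convex function of each $Y_{ij}$, $i<j$. Replace
these entries one at a time by independent Poisson variables with the same
means. By Lemma \ref{lem:under} ii), applied conditionally on the other
entries, the expectation does not decrease. Since $d$ is unchanged,
\eqref{eq:mgf} follows from the case $\theta=0$.

Markov's inequality, \eqref{eq:mgf} and the lower bound on $u$ give
\[
\Prob(\|X\|\ge x)\le2N\exp\big(-(1-\theta_+)wx+(d+x)w^2/2\big).
\]
Choose $w=(1-\theta_+)x/(d+x)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:main}}]
\textit{i)} By assumption, $\E e^{\varrho(Y)/K}\le2$. Jensen's inequality
gives $\varrho(\E Y)\le\E\varrho(Y)\le K\log2$. By Lemmas \ref{lem:over} i)
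and \ref{lem:under} i), $0\le\Lambda\le\frac32\E Y$ entrywise. The operator
norm is monotone on matrices with non-negative entries, so
$\varrho(\Lambda)$ lies in the interval $[0,\frac32K\log N]$. By Markov's
inequality, $\varrho(Y)$ lies in the same interval except with probability at
most $2N^{-3/2}<2/N$.

\textit{ii)} The triangle inequality gives
$|\varrho(Y)-\varrho(\E Y)|\le\|X\|$. For $x=2\sqrt{bd\log N}+4b\log N$,
\[
x^2=2x\sqrt{bd\log N}+4bx\log N>4b(d+x)\log N,
\]
so $\Prob(\|X\|\ge x)<2/N$ by Proposition \ref{prop:tail}. If $\theta\ge0$,
then $bd=v^2$, and $b\le1+K_0$ by Lemma \ref{lem:over} iii). If $\theta<0$,
then $b=1$, and Lemma \ref{lem:under} i) gives
$d\le e\lambda_*\le8ev^2\le25v^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:sparse}}]
Put $L=\log N$ and $\lambda=1/((N-1)L)$, and let $N$ be large. Then $v^2L=1$
and $\varrho(\Lambda)=1/L\le1$. Moreover $K_0L\le1$, because
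\[
\E e^{L|Y_{ij}-\lambda|}\le e^{\lambda L}\,\E e^{LY_{ij}}
=\exp\Big(\frac1{N-1}+\frac1L\Big)\le2.
\]
The event in the statement therefore occurs whenever $\varrho(Y)>2C+1$. Now
$\varrho(Y)^2\ge\sum_jY_{1j}^2\ge\sum_jY_{1j}$, and the last sum is Poisson
with mean $1/L$. Fix an integer $k>(2C+1)^2$. That sum equals $k$ with
probability at least $e^{-1}(\log N)^{-k}/k!$, which exceeds $2N^{-c}$ for all
sufficiently large $N$.
\end{proof}

\end{document}
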